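# Stationary spin chains whose O-information vanishes on every subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vanishing O-information may conceal redundant and synergistic parts that cancel. This article asks whether an extended system of correlated binary spins can be *neutral*, meaning that its O-information is zero on every finite subsystem. We show that it can. For a fixed magnetisation in $(-1,1)$, a fixed $\eta\notin\{0,2\}$ and all sufficiently small $\delta\neq0$, a stationary neutral chain with correlation $\eta\delta^d$ at each distance $d\ge1$ exists if and only if $0<\eta<2$. In particular, a weakly coupled Ising chain shares all its pair marginals with a neutral chain. In the chains we construct, every marginal on two or more spins has a non-zero coupling of the highest possible order. More generally, the entropies of all finite subsystems can be prescribed independently near these chains, in an exponentially weighted sense. Finally, every stationary neutral binary chain that is not i.i.d. has infinite Markov order and breaks spin-flip symmetry.

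## I. Introduction

Complex systems are often summarised by a network whose links are pairwise mutual informations. Measures of high-order interdependency quantify what this summary leaves out. Among them, the *O-information* $\Omega$ of Rosas, Mediano, Gastpar and Jensen [1] is positive when redundancy prevails and negative when synergy does.

Much is now known about how each sign arises. Frustration is associated with synergy in spin and Gaussian systems [2,3]. Tree-structured models have $\Omega\ge0$, whereas large randomly drawn systems have negative mean O-information [4]. Near independence, the competing contributions can be expanded order by order [5]. Such results support the distinction between high-order *mechanisms*, which are terms of a Hamiltonian, and high-order *behaviours*, which are properties of entropies [6].

The value zero is less well understood. Ref. [1, Sec. IV C] shows that $\Omega=0$ for independent pairs. It also notes that zero can arise by cancellation, and suggests examining the parts of the system to separate the two cases. This raises a question: *can a correlated, translation-invariant system of spins have zero O-information on all of its parts?*

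With richer variables there are simple examples. One can place an independent bit on each edge of a graph and let each vertex observe its edges, as in the dyadic distribution of Ref. [7]. The Gaussian process with correlation $\operatorname{sech}(t-s)$ is another, because Cauchy's identity gives $\det[\operatorname{sech}(t_i-t_j)]=\prod_{i<j}\tanh^2(t_i-t_j)$. This reflects a known conditioning property of Gaussian power series [8]. A quantum counterpart is the "extensive mutual information" of Ref. [9].

For binary variables, no example with a finite range of dependence is possible, as we show below. Moreover, once the pair marginals are fixed, there is exactly one non-linear equation for each remaining parameter. We know of no earlier stationary binary example that is not i.i.d.

This article constructs such examples at weak coupling, with a bound on the coupling that does not depend on the number of spins. Section II introduces neutral systems. Section III presents the construction, and Section IV shows that it cannot be made Markovian or flip-symmetric. Section V compares neutrality with other notions of high-order effects, and Section VI concludes. The longer proofs are in the Appendices.

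## II. Fundamentals

### A. Neutral systems

Consider finite-valued variables $X_i$ indexed by integers, and write $X^S=(X_i)_{i\in S}$ for a finite set $S$. Logarithms are natural. The total correlation and the binding entropy are

$$C(X^S)=\sum_{j\in S}H(X_j)-H(X^S),\qquad B(X^S)=H(X^S)-\sum_{j\in S}H(X_j|X^{S\setminus j}),$$

and the O-information is

$$\Omega(X^S)=C(X^S)-B(X^S)=\sum_{j\in S}C(X^{S\setminus j})-(|S|-2)\,C(X^S).\tag{1}$$

**Definition 1.** A system is *neutral* if $\Omega(X^S)=0$ for every finite $S$ with $|S|\ge3$.

If $|S|\ge2$, with smallest element $i$ and largest element $j$, let

$$d(S)=j-i,\qquad \Lambda(S)=I(X_i;X_j|X^{S\setminus\{i,j\}}).$$

Conditioning on intermediate variables in this way is familiar from vine models [10]. Two applications of the chain rule give

$$C(X^S)=\sum_{i<j\text{ in }S}\Lambda(S\cap[i,j]).\tag{2}$$

Hence the numbers $\Lambda(S)$, together with the single-site entropies, determine all joint entropies.

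**Lemma 1.** *The following are equivalent:*

- *(A) The system is neutral.*
- *(B) $C(X^S)=\sum_{i<j\text{ in }S}I(X_i;X_j)$ for every finite $S$.*
- *(C) For all disjoint finite sets $A,A',K$,*
$$I(X^A;X^{A'}|X^K)=\sum_{i\in A,\,j\in A'}I(X_i;X_j).\tag{3}$$
- *(D) $\Lambda(S)=I(X_{\min S};X_{\max S})$ whenever $|S|\ge2$.*

*Proof.* Each pair in $S$ lies in $|S|-2$ of the sets $S\setminus j$. Thus Eq. (1) and induction on $|S|$ show that (A) is equivalent to (B). The left side of Eq. (3) equals

$$C(X^{A\cup A'\cup K})-C(X^{A\cup K})-C(X^{A'\cup K})+C(X^K),$$

so (B) implies (C). Property (D) is a special case of (C), and it implies (B) by Eq. (2). ∎

In a neutral system, therefore, conditioning never changes a mutual information.

### B. Spins and their couplings

From now on $X_i\in\{-1,1\}$. For a magnetisation $m\in(-1,1)$, let

$$\pi(x)=\frac{1+mx}{2},\qquad \chi(x)=\frac{x-m}{\sqrt{1-m^2}}.$$

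Angle brackets denote averages over $x\sim\pi$, so $\langle\chi\rangle=0$ and $\langle\chi^2\rangle=1$. Two spins with mean $m$ and correlation coefficient $\rho$ have law $\pi(x)\pi(x')[1+\rho\chi(x)\chi(x')]$. Their mutual information is

$$\iota(\rho)=\tfrac12\rho^2\,[1+O(|\rho|)].\tag{4}$$

The same expansion holds for unequal means, uniformly while the means stay away from $\pm1$.

If the law $p^S$ of $X^S$ is strictly positive, then $-\ln p^S$ is a Hamiltonian for the spins in $S$. Its coupling of highest order is

$$J_S=2^{-|S|}\sum_{x}\Big(\prod_{i\in S}x_i\Big)\ln p^S(x).$$

Up to normalisation, these are the multivariate logistic parameters of Ref. [11]. The next lemma is an instance of standard information geometry [12].

**Lemma 2.** *Two strictly positive laws on $\{-1,1\}^S$ coincide if they have the same proper marginals, the same entropy, and non-zero couplings $J_S$ of the same sign.*

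*Proof.* The laws with given proper marginals lie on a line $p_s=p+s\prod_{i\in S}x_i$. Along it the entropy is strictly concave, and

$$\frac{d}{ds}H(p_s)=-2^{|S|}J_S(p_s).\tag{5}$$

At two distinct points of equal entropy, this derivative has opposite signs. ∎

## III. Constructing neutral chains

We seek stationary chains whose correlation coefficient at distance $d\ge1$ is

$$\rho_d=\eta\,\delta^d.\tag{6}$$

The case $\eta=1$ gives the pair marginals of a two-state Markov chain, that is, of a nearest-neighbour Ising chain in a uniform field. Observing such a chain through independent binary noise lowers $\eta$.

### A. Three spins

Three consecutive spins already restrict $\eta$.

**Lemma 3.** *Fix $m\in(-1,1)$ and $\eta\notin[0,2]$. For all sufficiently small $\delta\ne0$, no triple $(X_0,X_1,X_2)$ with means $m$ and correlations (6) has zero O-information.*

*Proof.* Suppose such triples exist along a sequence $\delta\to0$. Given $X_1=x$, both $\chi(X_0)$ and $\chi(X_2)$ have mean $\rho_1\chi(x)\to0$. Let $c_x$ be their conditional covariance. The law of total covariance gives

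$$\langle c_x\rangle=\rho_2-\rho_1^2=(1-\eta)\rho_2.$$

Since $I(X_0;X_2|X_1)=I(X_0;X_2)\to0$, Pinsker's inequality gives $c_x\to0$. Expanding both informations as in Eq. (4) yields

$$\langle c_x^2\rangle=\rho_2^2\,[1+o(1)].\tag{7}$$

As $\langle c_x\rangle^2\le\langle c_x^2\rangle$, we obtain $|1-\eta|\le1$, a contradiction. ∎

**Example 1.** Let $m=0$ and $\eta=1$. Then $c_x=\tau x$ with $\tau=\mathbb E[X_0X_1X_2]$. In the Ising chain $\tau=0$, so the middle spin screens its neighbours from each other. Neutrality requires instead, by Eq. (7), that $|\tau|\sim\delta^2$. The middle spin then selects the sign of the correlation between its neighbours, and leaves its strength unchanged to leading order.

### B. The infinite chain

Our main result states that, at weak coupling and away from the endpoints, the larger subsystems impose no further restriction on $\eta$.

**Proposition 1.** *Fix $m\in(-1,1)$ and a real $\eta\notin\{0,2\}$. There is $\delta_0=\delta_0(m,\eta)>0$ such that the following holds for $0<|\delta|<\delta_0$. A stationary neutral chain $(X_i)_{i\in\mathbb Z}$ with mean $m$ and correlations (6) exists if and only if $0<\eta<2$. In that case it can be chosen with strictly positive finite marginals, and with $J_S\neq0$ for every finite $S$ with $|S|\ge2$.*

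Some restriction on $\delta$ is unavoidable. By Eq. (3), every stationary neutral chain satisfies

$$2\sum_{d\ge1}I(X_0;X_d)\le H(X_0).\tag{8}$$

For $m=0$ one has $\iota(\rho)\ge\rho^2/2$. With $\eta=1$, Eq. (8) then forces $|\delta|<0.64$.

### C. Prescribing the entropy of every subsystem

Proposition 1 follows from a more general result, in which each finite set carries its own adjustable parameter.

**Proposition 2.** *Fix $m\in(-1,1)$ and $\eta\in(0,2)$, and let $M=20/[\eta(2-\eta)]$. There is $\epsilon=\epsilon(m,\eta)>0$ with the following property. Let $0<|\delta|\le\epsilon$, and let real numbers $r(S)$, indexed by the finite $S\subset\mathbb Z$ with $|S|\ge2$, satisfy*

$$\sum_{d\ge1}M^d\sup_{d(S)=d}|r(S)|\le\epsilon.\tag{9}$$

*Then exactly one law on $\{-1,1\}^{\mathbb Z}$ has means $m$, has strictly positive finite marginals, and satisfies*

$$\Lambda(S)=\tfrac12\eta^2\delta^{2d(S)}[1+r(S)],\qquad \delta^{d(S)}J_S>0\tag{10}$$

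*for all such $S$. If $r$ is translation-invariant, this law is stationary.*

*Proof.* See Appendix A. ∎

The difficulty is uniformity in the system size. Attaching a spin to $n$ others requires solving $2^n-1$ equations, and estimates that lose a constant factor per spin do not reach the infinite chain. We express these equations through a single map, which lists the Kullback–Leibler divergences of all marginals and obeys an exact recursion in $n$. After each step, we change coordinates so that the quadratic part of this map becomes a multiplication with a unit. In a suitable norm, the multiplication then stays bounded for all $n$. This change of coordinates borrows from isotopy of non-associative algebras [13] and from affine-invariant Newton methods [14].

*Proof of Proposition 1.* Lemma 3 gives necessity. For $0<\eta<2$, choose $r(S)$ so that the value of $\Lambda(S)$ prescribed in Eq. (10) equals $\iota(\eta\delta^{d(S)})$. By Eq. (4), $r(S)=O(|\delta|^{d(S)})$ uniformly in $S$, so Eq. (9) holds for small $\delta$.

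Proposition 2 provides a stationary chain with all $J_S\ne0$. It satisfies property (D) of Lemma 1, and is therefore neutral. For a pair of spins, the coupling has the sign of the correlation. Hence Lemma 2 shows that the correlations are exactly those of Eq. (6). ∎

## IV. Understanding neutral chains

The chains above have infinite memory, and Example 1 shows a non-zero third moment even at zero magnetisation. Both features are necessary, at any coupling strength and for any correlation function.

**Proposition 3.** *Let $(X_i)_{i\in\mathbb Z}$ be a stationary neutral binary chain that is not i.i.d. Then:*

1. *There is $k\ge1$ such that $\rho_{jk}\ne0$ for all $j\ge1$, and the chain is not Markov of any finite order.*
2. *Its law is not invariant under the global flip $X\mapsto-X$.*

*Proof.* See Appendix B. ∎

The second obstruction is delicate. Flip symmetry forces the absolute correlations, along a subchain, to follow the hyperbolic secant of the Gaussian example. For binary spins, that function then fails at eighth order in the correlation.

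**Corollary 1.** *On an integer lattice of any dimension, a neutral binary field that is invariant under translations and under the global flip is i.i.d.*

*Proof.* Otherwise, property (B) of Lemma 1 gives two dependent sites. The arithmetic progression through them contradicts Proposition 3. ∎

## V. Comparison with other measures of high-order structure

### A. Hamiltonians and connected information

Take $\eta=1$, and compare the neutral chain of Proposition 1 with the Ising chain that has the same pair marginals. Let $S=\{s_1<\dots<s_n\}$ with $n\ge3$. In the Ising chain $X^S$ is again Markov, so $J_S=0$ and, by Ref. [4, Eq. (7)],

$$\Omega(X^S)=\sum_{k=2}^{n-1}I(X_{s_{k-1}};X_{s_{k+1}})>0.$$

The two chains therefore behave in opposite ways on every such set:

| | Coupling $J_S$ | O-information |
|---|---|---|
| Ising chain | zero | positive |
| Neutral chain | non-zero | zero |

The connected information of order $|S|$ [15] is the gap between $H(X^S)$ and the largest entropy allowed by the proper marginals. By Eq. (5), it is positive exactly when $J_S\ne0$. Ref. [7] showed, with three four-valued variables, that Shannon measures can miss a triadic dependency. Here this happens at every order at once, in a stationary binary process.

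### B. Lattice decompositions and TSE complexity

Ref. [1] decomposes $\Omega$ along paths in the lattice of partitions, with edge weights of the form $I(X^A;X^{A'})-I(X^A;X^{A'}|X^K)$. In a neutral system, Eq. (3) makes every edge weight vanish, as well as every local O-information. Thus no cancellation takes place along any path.

The TSE complexity [16] of $n$ variables is $\sum_{k=1}^n[\frac kn C-C_n(k)]$, where $C_n(k)$ is the mean total correlation of the subsets of size $k$. Neutrality gives $B=C$ and $C_n(k)=\frac{k(k-1)}{n(n-1)}C$. Consequently,

$$\mathrm{TSE}=\frac{n+1}{12}\,(C+B),$$

and the proportionality observed numerically in Ref. [1] is exact for these systems.

## VI. Conclusion

A stationary chain of binary spins can have all its pairs correlated while its O-information vanishes on every subsystem. For weak correlations $\eta\delta^d$ with $\eta\notin\{0,2\}$, this is possible exactly when $0<\eta<2$. In the chains we constructed, every joint entropy is determined by the single-spin entropies and the pairwise mutual informations, although every marginal on two or more spins has a coupling of top order. Hence the absence of high-order behaviour, even on all subsystems, does not bound the order of the marginal Hamiltonians.

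We have not determined the largest admissible $\delta$, nor treated the endpoint $\eta=2$. We also leave open whether a translation-invariant neutral binary field on $\mathbb Z^2$ can have correlated neighbours in both directions.

## Appendix A: Proof of Proposition 2

Set $\beta=1-\eta$ and $\gamma=\sqrt{\eta(2-\eta)}$, so that $\beta^2+\gamma^2=1$ and $M=20/\gamma^2$. Let

$$\bar\chi=\max_x|\chi(x)|\ge1,\qquad R=\frac1{40\,\bar\chi\sqrt M}.$$

All implied constants, and all smallness conditions on $\epsilon$, depend only on $m$ and $\eta$. Cauchy estimates are taken along complex lines, so they do not depend on the dimension.

We write $[n]=\{1,\dots,n\}$, use $D$ for the Kullback–Leibler divergence and $\nabla$ for derivatives, and let

$$\phi(z)=(1+z)\ln(1+z)-z=\sum_{k\ge2}\frac{(-z)^k}{k(k-1)}.$$

Note that $|\phi(z)|\le|z|^2$ for $|z|<1$.

### 1. Coordinates and norms

Let $W_n$ be the space of complex functions $w$ on the subsets of $[n]$ with $w(\varnothing)=0$. For non-empty $K\subseteq[n]$ with $i=\min K$, define the coordinate

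$$w_K=\delta^{-2(n-i)}\,[w(K)-w(K\setminus i)].$$

Let $\mathbf 1$ be the element whose coordinates all equal one.

We identify $(a,u,v)\in\mathbb C\times W_n\times W_n$ with the element of $W_{n+1}$ whose values are

$$\delta^2u(K)\ \text{ at }K,\qquad a+\delta^2v(K)\ \text{ at }K\cup\{n+1\},\qquad K\subseteq[n].\tag{A1}$$

Its coordinates at $\{n+1\}$, $K$ and $K\cup\{n+1\}$ are $a$, $u_K$ and $v_K$. Starting from $W_0=\{0\}$, define norms recursively by

$$\|(a,u,v)\|=\max\{|a|,\ M\|u-a\mathbf 1\|,\ M\|v-a\mathbf 1\|\}.\tag{A2}$$

Then $\|\mathbf 1\|\le1$, and

$$\|(a,u,v)\|\le M|a|+M\max\{\|u\|,\|v\|\}.\tag{A3}$$

Iterating this inequality gives, for $w\in W_n$,

$$\|w\|\le\sum_{d=1}^nM^d\max_{\min K=n+1-d}|w_K|.\tag{A4}$$

Let $V_n$ be the space of real functions $\mu$ on $\{-1,1\}^n$ with zero sum. Its coordinates, for non-empty $K\subseteq[n]$, are

$$\mu_K=\delta^{-(n-\min K)}\sum_x\mu(x)\prod_{i\in K}\chi(x_i).$$

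The marginal $\mu^K$ is determined by the coordinates indexed by subsets of $K$.

Call a map between these spaces *triangular* if its output coordinate at $K$ depends only on input coordinates indexed by subsets of $K$. Compositions, derivatives and Taylor terms of triangular maps are triangular. Linear triangular maps with positive diagonal are closed under products and inverses. A real linear triangular map $L$ on $W_n$ with $\|L-\mathrm{Id}\|<1$ has positive diagonal, because its diagonal entries are its eigenvalues.

### 2. Charts

**Definition 2.** Let $p$ be a strictly positive law on $\{-1,1\}^n$. Let $T$ be a linear triangular map with positive diagonal, from the real vectors of $W_n$ to $V_n$. For small real $w$, define $F(w)\in W_n$ by

$$F(w)(K)=2D\big((p+Tw)^K\,\big\|\,p^K\big).\tag{A5}$$

This map is triangular and has no constant or linear term. Write its quadratic term as $Q(w,w)$, with $Q$ symmetric and bilinear. We call $T$ a *chart* for $p$ if:

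- (i) $F$ extends holomorphically to $\|w\|<R$, where $\|F(w)\|\le1$;
- (ii) $\|Q(w,w')\|\le4\|w\|\|w'\|$ for all $w,w'$;
- (iii) $Q(\mathbf 1,w)=w$ for all $w$.

**Lemma 4.** *If $T$ is a chart and $w$ is real with $\|w\|<R$, then $p+Tw$ is strictly positive and Eq. (A5) holds.*

*Proof.* The Taylor series of $s\mapsto F(sw)([n])$ has radius of convergence greater than one. For $k\ge2$, its $k$-th coefficient is

$$\frac{2(-1)^k}{k(k-1)}\sum_xp(x)\left(\frac{(Tw)(x)}{p(x)}\right)^k.$$

For even $k$ the sum has no cancellations, so $|Tw|<p$ pointwise. All marginals inherit this inequality. Hence the Taylor series of each divergence in Eq. (A5) converges to that divergence. ∎

Put $F_\delta(w)=\delta^{-2}F(\delta w)$. By (i) and Cauchy's estimate,

$$\|F(w)-Q(w,w)\|\le2(\|w\|/R)^3\qquad\text{for }\|w\|\le R/2.$$

Therefore, on any ball whose radius depends only on $m$ and $\eta$, and for small $\epsilon$, the map $F_\delta$ is holomorphic and

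$$F_\delta(w)=Q(w,w)+O(\epsilon),\qquad\nabla F_\delta(w)=2Q(w,\cdot)+O(\epsilon).\tag{A6}$$

Every argument of $F_\delta$ below lies in such a ball.

**Lemma 5.** *Let $Q$ be a symmetric bilinear map on $W_n$ satisfying (ii) and (iii). Let $N$ be holomorphic on $\|w-\mathbf 1\|<1$, with values in $W_n$ and $\|N\|\le\nu\le1/20$. Suppose both maps preserve real vectors. Then*

$$Q(w,w)+N(w)=\mathbf 1$$

*has a real solution with $\|w-\mathbf 1\|\le\nu$. At this solution, the derivative of the left side is within $10\nu$ of $2\,\mathrm{Id}$.*

*Proof.* With $w=\mathbf 1+h$, the equation reads $h=-\frac12[Q(h,h)+N(\mathbf 1+h)]$. For $\|h\|\le\nu$, the bracket has norm at most $4\nu^2+\nu\le2\nu$. By Cauchy's estimate, its derivative has norm at most $8\nu+2\nu$. The contraction principle on the real ball $\|h\|\le\nu$ gives the solution, and the same derivative bound gives the last claim. ∎

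### 3. Adding one spin

Suppose that a law $p$ on $n$ spins has a chart $T$. For real $g\in W_n$ with $\|g-\mathbf 1\|<1$, define

$$p_+(\cdot,x)=\pi(x)\,[\,p+\eta\delta\chi(x)\,Tg\,],$$

where $x$ is the value of the new spin. By Lemma 4, this is a strictly positive law. Its marginals on the old spins and on the new spin are $p$ and $\pi$.

Let $G(g)=\eta^{-2}\langle F_\delta(\eta\chi g)\rangle$. Mutual information is the average divergence of the conditional law from the marginal, so

$$I(X_{n+1};X^K)=\tfrac12\eta^2\delta^2\,G(g)(K).$$

For non-empty $K$ and $S=K\cup\{n+1\}$, the chain rule turns this into

$$\Lambda(S)=\tfrac12\eta^2\delta^{2d(S)}\,G(g)_K.\tag{A7}$$

We must therefore solve $G(g)=t$, where $t_K=1+r(K\cup\{n+1\})$.

Eqs. (9) and (A4) give $\|t-\mathbf 1\|\le\epsilon$, and Eq. (A6) gives $G(g)=Q(g,g)+O(\epsilon)$. Apply Lemma 5 with $N(g)=G(g)-Q(g,g)+\mathbf 1-t$. It provides a real solution $g=\mathbf 1+O(\epsilon)$, which we now fix. At this solution $\frac12\nabla G$ is triangular and within $O(\epsilon)$ of the identity. Hence $\partial G_K/\partial g_K>0$ for every $K$.

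This inequality determines the sign of $J_S$. For non-empty $K'$ and $S'=K'\cup\{n+1\}$,

$$\mathbb E\prod_{i\in S'}\chi(X_i)=\eta\,\delta^{d(S')}(Tg)_{K'}.$$

Increasing $g_K$ alone thus leaves all proper marginals of $X^S$ fixed, and changes its top moment at a rate with the sign of $\delta^{d(S)}$. Since $\pi(x)\chi(x)=\frac12x\sqrt{1-m^2}$, the law of $X^S$ moves along $\prod_{i\in S}x_i$ at a rate of that same sign. With the proper marginals fixed, $\Lambda(S)$ varies as $-H(X^S)$. By Eqs. (5) and (A7), $\partial G_K/\partial g_K$ is a positive multiple of $\delta^{d(S)}J_S$.

Both conditions in Eq. (10) therefore hold for all sets $S$ whose largest element is $n+1$.

### 4. Renewing the chart

We now show that $p_+$ has a chart with the same constants.

*A preliminary map.* For $U=(a,u,v)\in W_{n+1}$, put

$$\xi=u-a\mathbf 1,\qquad\zeta=v-a\mathbf 1,\qquad\ell=\gamma a\mathbf 1+\frac{\zeta-\beta\xi}{\gamma},\qquad y=u-\eta ag+\chi\ell.$$

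Here $y$ depends on $x$ through $\chi$. For real $U$, define

$$(\tilde TU)(\cdot,x)=a\chi(x)\,p_+(\cdot,x)+\delta\,\pi(x)\,Ty.$$

Summing over $x$ gives $\delta Tu$. Summing against $\chi(x)$ gives $ap+\delta T(\ell+a\eta\langle\chi^3\rangle g)$. The coordinates of $\tilde TU$ are therefore $a$ at $\{n+1\}$, $(Tu)_K$ at $K$, and $(T\ell)_K$ plus a multiple of $a$ at $K\cup\{n+1\}$. Thus $\tilde T$ is triangular, with positive diagonal entries $1$, $T_{KK}$ and $T_{KK}/\gamma$.

*The exact recursion.* Let $\tilde F$ be the map (A5) associated with $p_+$ and $\tilde T$. For small real $U$, the law $p_+ +\tilde TU$ gives the old spins the marginal $p+\delta Tu$, and the new spin the marginal $\pi(1+a\chi)$. Given the new spin, the old ones have law

$$p+\delta T\Big(\eta\chi g+\frac{y}{1+a\chi}\Big).$$

Define $\Delta(z;h)=F_\delta(z+h)-F_\delta(z)-\nabla F_\delta(z)h$. For real arguments, Lemma 4 and direct expansion give

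$$2D\big((p+\delta T(z+h))^K\,\big\|\,(p+\delta Tz)^K\big)=\delta^2\Delta(z;h)(K).$$

The chain rule for divergences, read through Eq. (A1), now yields

$$\tilde F(U)=\Big(2\langle\phi(a\chi)\rangle,\ \ F_\delta(u),\ \ \Big\langle(1+a\chi)\,\Delta\Big(\eta\chi g;\frac{y}{1+a\chi}\Big)\Big\rangle\Big).\tag{A8}$$

On the ball $\|U\|<2R$ we have $|a\chi|<1/2$, so this formula extends $\tilde F$ holomorphically to that ball.

*The leading term.* By Eq. (A6), $\Delta(z;h)=Q(h,h)+O(\epsilon)$. Since $g=\mathbf 1+O(\epsilon)$, we also have $y=y_0+O(\epsilon)$, where $y_0=\beta a\mathbf 1+\xi+\chi\ell$. Using Eq. (A3), we find $\tilde F=F_0+O(\epsilon)$ uniformly on $\|U\|<2R$, with

$$F_0(U)=\Big(2\langle\phi(a\chi)\rangle,\ \ Q(u,u),\ \ \Big\langle\frac{Q(y_0,y_0)}{1+a\chi}\Big\rangle\Big).$$

Let $s=\|U\|<2R$. Then $|a|\le s$ and $\|\xi\|,\|\zeta\|\le s/M$. It follows that $\|u\|,\|\ell\|\le2s$ and $\|y_0\|\le4\bar\chi s$. The three components of $F_0(U)$ are thus bounded by $2s^2$, $16s^2$ and $128\bar\chi^2s^2$. By Eq. (A3),

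$$\|F_0(U)\|\le130M\bar\chi^2s^2<\tfrac12.\tag{A9}$$

Let $Q_0$ be the symmetric bilinear map of the quadratic term of $F_0$. Primes will denote quantities belonging to a second vector $U'$. The third component of $Q_0(U,U')$ is

$$Q(\beta a\mathbf 1+\xi,\ \beta a'\mathbf 1+\xi')+Q(\ell,\ell').$$

Expanding with (iii) and $\beta^2+\gamma^2=1$ gives

$$Q_0(U,U')=(aa',\ aa'\mathbf 1+\xi'',\ aa'\mathbf 1+\zeta''),$$

where

$$\begin{aligned}\xi''&=a\xi'+a'\xi+Q(\xi,\xi'),\\ \zeta''&=a\zeta'+a'\zeta+Q(\xi,\xi')+\gamma^{-2}Q(\zeta-\beta\xi,\ \zeta'-\beta\xi').\end{aligned}$$

Setting $a'=1$ and $\xi'=\zeta'=0$ shows that $Q_0$ satisfies (iii). If $\|U\|,\|U'\|\le1$, then (ii) and Eq. (A2) give

$$\|Q_0(U,U')\|\le2+\frac{4+16\gamma^{-2}}{M}\le3.\tag{A10}$$

This improves on the constant 4 in (ii), and the gain will absorb the errors.

*Restoring the unit.* Let $\tilde Q$ be the symmetric bilinear map of the quadratic term of $\tilde F$. Cauchy's estimate and polarisation give $\|\tilde Q-Q_0\|=O(\epsilon)$. Apply Lemma 5 to $Q_0$, with $N(U)=(\tilde Q-Q_0)(U,U)$. We obtain a real $e$ such that

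$$\tilde Q(e,e)=\mathbf 1,\qquad L:=\tilde Q(e,\cdot)=\mathrm{Id}+O(\epsilon).$$

The map $L$ is real and triangular, so its diagonal is positive. Hence $T_+=\tilde TL^{-1}$ is triangular with positive diagonal. Its divergence map is $\tilde F\circ L^{-1}$, with bilinear term

$$Q_+(w,w')=\tilde Q(L^{-1}w,L^{-1}w').$$

For small $\epsilon$, the three conditions of Definition 2 hold:

- (i) Since $\|L^{-1}\|\le2$, the map $\tilde F\circ L^{-1}$ is holomorphic on $\|w\|<R$. By Eq. (A9), its norm there is at most $\frac12+O(\epsilon)\le1$.
- (ii) By Eq. (A10), $\|Q_+\|\le3+O(\epsilon)\le4$.
- (iii) Since $Le=\mathbf 1$, we have $Q_+(\mathbf 1,w)=\tilde Q(e,L^{-1}w)=w$.

Thus $T_+$ is a chart for $p_+$. None of the conditions placed on $\epsilon$ involves $n$.

### 5. Passing to the infinite chain

The law on zero spins has the trivial chart. By induction, every finite interval of $\mathbb Z$ carries a strictly positive law with means $m$ that satisfies Eq. (10).

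This law is unique. Indeed, Eq. (2) fixes the entropy of each subset, and Lemma 2 then identifies the marginals by induction on their size. The laws on nested intervals are therefore consistent, and Kolmogorov's extension theorem gives a unique law on $\{-1,1\}^{\mathbb Z}$. If $r$ is translation-invariant, the shifted law satisfies the same conditions and so coincides with it. ∎

## Appendix B: Proof of Proposition 3

*First statement.* Uncorrelated binary variables are independent. By property (B) of Lemma 1, a neutral chain that is not i.i.d. must therefore have $\rho_k\ne0$ for some $k$.

We use a classical property of binary variables (cf. [17]). If a neutral triple $(X,Y,Z)$ has $X$ and $Z$ independent, then they are also independent given $Y$. Every function of $Y$ is affine, so

$$0=\operatorname{Cov}(X,Z)=\operatorname{Cov}\big(\mathbb E[X|Y],\mathbb E[Z|Y]\big)=\frac{\operatorname{Cov}(X,Y)\operatorname{Cov}(Y,Z)}{\operatorname{Var}(Y)}.$$

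Applying this to $(X_0,X_{jk},X_{(j+1)k})$ shows inductively that $\rho_{jk}\ne0$ for all $j\ge1$. By Lemma 1,

$$I(X_0;X_{jk}|X_1,\dots,X_{jk-1})=I(X_0;X_{jk})>0,$$

which excludes every finite Markov order.

*Second statement.* Suppose the law is flip-invariant. Passing to the subchain $(X_{jk})_{j\in\mathbb Z}$, we may assume that $\rho_d\ne0$ for all $d\ge1$. By Eq. (8), $|\rho_d|<1$ and $\rho_d\to0$. The means vanish, so

$$\iota(z)=\frac{\phi(z)+\phi(-z)}2=\frac{z^2}2+\frac{z^4}{12}+\frac{z^6}{30}+\frac{z^8}{56}+O(z^{10}).$$

A flip-invariant triple with correlations $a,b,c$ has law $\frac18(1+ax_1x_2+bx_2x_3+cx_1x_3)$. By Eq. (1), its O-information is

$$\Omega(a,b,c)=\iota(a)+\iota(b)+\iota(c)-\frac14\sum_{s,t=\pm1}\phi(as+bt+cst).\tag{B1}$$

For fixed $|a|<1$ and $b,c\to0$, Taylor expansion gives

$$\Omega(a,b,c)=\frac{a\,[\,2bc-a(b^2+c^2)\,]}{2(1-a^2)}+o(b^2+c^2).$$

Fix $j\ge1$ and apply this to $(X_0,X_j,X_{j+d})$, whose O-information is zero. With $\theta(z)=2z/(1+z^2)$, we obtain

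$$\lim_{d\to\infty}\theta(\rho_{d+j}/\rho_d)=\rho_j.\tag{B2}$$

Let $z_d=\rho_{d+1}/\rho_d$, and let $q$ solve $\theta(q)=\rho_1$ with $0<|q|<1$. Eq. (B2) with $j=1$ shows that $z_d$ approaches the set $\{q,1/q\}$. If it switched between these two values infinitely often, Eq. (B2) with $j=2$ would give $\rho_2=\theta(1)=1$. So $z_d$ converges, and its limit is $q$ because $\rho_d\to0$. Eq. (B2) now gives $\rho_j=\theta(q^j)$ for all $j$. In particular,

$$\rho_{2j}=\frac{\rho_j^2}{2-\rho_j^2}.$$

Finally, consider $(X_0,X_j,X_{2j})$. For $b=a$, Eq. (B1) simplifies to

$$\Omega(a,a,c)=2\iota(a)-\frac{1+c}{2}\,\iota\Big(\frac{2a}{1+c}\Big).$$

Substituting $a=\rho_j$ and $c=a^2/(2-a^2)$ gives

$$\begin{aligned}\Omega&=2\iota(a)-\frac{\iota\big(a(2-a^2)\big)}{2-a^2}\\&=\Big(a^2+\frac{a^4}6+\frac{a^6}{15}+\frac{a^8}{28}\Big)-\Big(a^2+\frac{a^4}6+\frac{a^6}{15}+\frac{5a^8}{42}\Big)+O(a^{10})\\&=-\frac{a^8}{12}+O(a^{10}).\end{aligned}$$

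Since $\rho_j$ is non-zero and tends to zero, this is negative for large $j$, contradicting neutrality. ∎
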